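# The value of advance notice of regime switches in non-homogeneous stochastic LQ control

Claude

*Autonomous unpublished manuscript*

We ask how much a controller gains if every regime switch is announced $\delta$ units of time in advance. The setting is the scalar non-homogeneous stochastic linear-quadratic (LQ) problem of Hu, Shi and Xu, with regime switching and bounded random coefficients. In both its standard and singular cases, and with no regularity of the coefficients, the gain is $\delta\Pi+o(\delta)$. We express $\Pi$ through the two systems of backward stochastic differential equations (BSDEs) of the problem without notice, and give an explicit control that is optimal up to $o(\delta)$. We then consider mean-variance asset-liability management when the interest rate and the risk-adjusted liability drift are deterministic in each regime. If the Sharpe ratio is also deterministic in each regime, we find the efficient frontier for every $\delta$. If it is random, we prove a sharp bound on the factor by which notice reduces the quadratic cost.

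**Keywords.** Stochastic LQ problem, regime switching, random coefficients, preview, value of information, asset-liability management.

**Mathematics Subject Classification (2020).** 93E20, 60H30, 91G10.

## 1. Introduction

Stochastic LQ problems with random coefficients go back to Bismut [4]. Their Riccati equation was solved by Kohlmann and Tang [11] in dimension one and by Tang [18] in general. Hu, Shi and Xu [8] let the coefficients depend on both the Brownian motion and an independent Markov chain. In [9] they added non-homogeneous terms and expressed the solution through two systems of BSDEs, with solutions $(P,\Lambda)$ and $(K,L)$. With $h=K/P$, their optimal value contains the term
$$
\mathbb E\int_0^T\sum_j q_{\alpha_tj}P_j\,(h_{\alpha_t}-h_j)^2dt. \tag{1.1}
$$
This is the cost of being surprised by a switch. Changes of policy or regulation, however, are often announced before they take effect. It is therefore natural to ask what such notice is worth.

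Control with preview has a long history. Tomizuka [19] and Liu, Lessard and Seiler [12] considered preview of a reference signal or of an additive disturbance. Running and Martins [15] studied preview control of discrete-time Markov jump linear systems, which is the closest problem we know. In finance, Pikovsky and Karatzas [13] and Bank, Dolinsky and Rásonyi [1] valued information on future prices, and Bank and Körber [2] valued signals about imminent jumps. For a fixed $\delta$, our problem is an LQ problem in a filtration with jumps, of the kind treated by Zhang, Dong and Meng [21]. Its Riccati equation then involves the whole announced piece of the regime path, and does not show how the value depends on $\delta$. As far as we know, this dependence has not been determined.

Our first result, Theorem 4.1, shows that no new equation is needed to first order in $\delta$. While a switch from $i$ to $j$ is pending, one inserts the coefficients of regime $i$ and the BSDE solutions of regime $j$ into the feedback formula of [9]. The marginal value of notice is a weighted mean square of the resulting correction. The main difficulty is that the state anticipates the chain, so the jump terms in Itô's formula are no longer martingales. In addition, $\Lambda$ and $L$ are unbounded, and their BMO norms need not be small on short intervals. We deal with the first point by replacing the regime indicators with suitable weights, and with the second by averaging over the switching times. Using the uninformed value function to study an informed controller is in the spirit of Rogers [14] and Brown, Smith and Sun [5].

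Mean-variance portfolio selection with regime switching was studied by Zhou and Yin [22]. Liabilities were included by Chen, Yang and Yin [6], Xie [20], Shen, Wei and Zhao [17], and in [9]. For this problem we treat notice of any length, assuming that the interest rate and the risk-adjusted liability drift are deterministic in each regime. If the Sharpe ratio is deterministic in each regime too, notice simply discounts the integrand of (1.1) at the squared Sharpe ratio over the notice period (Theorem 5.3). For a random Sharpe ratio, the optimal costs $V_\delta$ satisfy
$$
V_0\le\cosh^2(a_\delta+\Delta/2)\,V_\delta .
$$
Here $\cosh^2a_\delta$ is the gain factor given by the discounting formula, and $\Delta$ is the integrated oscillation of the squared Sharpe ratio within regimes. This bound is sharp for all values of $a_\delta$ and $\Delta$ (Theorems 5.6 and 5.7).

Section 2 formulates the problem and recalls what we need from [9]. Section 3 contains the estimates in the enlarged filtrations. Section 4 solves the LQ problem to first order in $\delta$, and Section 5 treats asset-liability management.

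## 2. Problem formulation

Let $W$ be an $n$-dimensional Brownian motion. Let $\alpha$ be an independent right-continuous Markov chain on $\mathcal M=\{1,\dots,\ell\}$ with generator $(q_{ij})$ and $\alpha_0=i_0$. Put $\bar q=\max_i|q_{ii}|$. For $\delta\in[0,T]$ write
$$
t^\delta=(t+\delta)\wedge T,\qquad t_\delta=(t-\delta)^+,\qquad \mathcal F^\delta_t=\mathcal F^W_t\vee\sigma(\alpha_s:s\le t^\delta),
$$
with the usual augmentation. We abbreviate the two extreme filtrations to $\mathcal F$ (for $\delta=0$) and $\mathcal G$ (for $\delta=T$). By independence, $W$ is a Brownian motion in each $\mathcal F^\delta$.

A prime denotes transposition. The space $L^2_{\mathcal F^\delta}$ consists of the $\mathcal F^\delta$-progressive processes with $\|f\|^2:=\mathbb E\int_0^T|f|^2dt<\infty$. Regimes are written as subscripts, and a coefficient without a subscript is evaluated in the current regime $\alpha_t$. The letter $c$ denotes positive constants that do not depend on $\delta$.

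The scalar state and the cost are
$$
dX=(AX+B'u+b)\,dt+(CX+Du+\rho)'dW,\qquad X(0)=x, \tag{2.1}
$$
$$
J(u)=\mathbb E\Big[\int_0^T\big(Q(X-\bar x)^2+(u-\bar u)'R(u-\bar u)\big)dt+G_{\alpha_T}\big(X(T)-g_{\alpha_T}\big)^2\Big].
$$
The controls with notice $\delta$ form the space $\mathcal U_\delta$ of $\mathbb R^m$-valued processes in $L^2_{\mathcal F^\delta}$. The problem is
$$
V_\delta=\inf_{u\in\mathcal U_\delta}J(u). \tag{2.2}
$$
The following assumptions, taken from [9], are in force throughout Sections 2–4.

**Assumption 1.** For each $i$, the processes $A_i,B_i,C_i,D_i,b_i,\rho_i,Q_i,R_i,\bar x_i,\bar u_i$ are bounded and $\mathcal F^W$-progressive, and $R_i$ is symmetric. The variables $G_i,g_i$ are bounded and $\mathcal F^W_T$-measurable.

**Assumption 2.** For some $c_0>0$ and all $i$, we have $Q_i\ge0$, $R_i\ge0$ and $G_i\ge c_0$. Moreover, either $R_i\ge c_0I_m$ for all $i$ (standard case), or $D_i'D_i\ge c_0I_m$ for all $i$ (singular case).

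Given $(P_i,\Lambda_i,K_i,L_i)_{i\in\mathcal M}$, define for each pair of regimes
$$
\begin{aligned}
S_{ij}&=R_i+P_jD_i'D_i,\\
\Gamma_{ij}&=S_{ij}^{-1}\big(P_jB_i+D_i'(P_jC_i+\Lambda_j)\big),\\
\Upsilon_{ij}&=S_{ij}^{-1}\big(D_i'(P_j\rho_i-L_j)-K_jB_i-R_i\bar u_i\big),\\
U_{ij}(x)&=-\Gamma_{ij}x-\Upsilon_{ij}.
\end{aligned}
$$
Only the diagonal entries occur in [9]. The two systems of BSDEs there are
$$
-dP_i=\Big[(2A_i+|C_i|^2)P_i+2C_i'\Lambda_i+Q_i-\Gamma_{ii}'S_{ii}\Gamma_{ii}+\sum_jq_{ij}P_j\Big]dt-\Lambda_i'dW, \tag{2.3}
$$
$$
-dK_i=\Big[A_iK_i+C_i'L_i+\Gamma_{ii}'S_{ii}\Upsilon_{ii}-P_i(C_i'\rho_i+b_i)-\rho_i'\Lambda_i+Q_i\bar x_i+\sum_jq_{ij}K_j\Big]dt-L_i'dW, \tag{2.4}
$$
with $P_i(T)=G_i$ and $K_i(T)=G_ig_i$.

**Theorem 2.1** ([8, Section 3]; [9, Sections 3 and 4]). *The systems (2.3) and (2.4) have unique $\mathcal F^W$-adapted solutions such that $P_i,K_i$ are bounded, $P_i$ is uniformly positive, and $\int\Lambda_i'dW$, $\int L_i'dW$ are BMO martingales. The feedback $u=U_{\alpha_t\alpha_t}(X)$ defines a control in $\mathcal U_0$ that is optimal for $\delta=0$.*

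We denote this optimal pair by $(X^0,u^0)$. By Assumption 2, all the matrices $S_{ij}$ are bounded and uniformly positive.

## 3. Estimates in the enlarged filtrations

Put $\phi=1+\sum_j(|\Lambda_j|+|L_j|)$. Since $\alpha$ is independent of $W$, the BMO property persists in $\mathcal G$. Together with the energy inequality [10], this gives, for all $\mathcal G$-stopping times $\iota\le T$,
$$
\mathbb E\Big[\int_\iota^T\phi^2dt\,\Big|\,\mathcal G_\iota\Big]+\mathbb E\Big[\Big(\int_\iota^T\phi^2dt\Big)^2\Big|\,\mathcal G_\iota\Big]\le c. \tag{3.1}
$$

Let $\beta_t=\alpha_{t^\delta}$ be the last announced regime. Set $\chi(t)=1$ if $\alpha$ jumps in $(t,t^\delta]$, and $\chi(t)=0$ otherwise. Then $\{\chi=1\}$ is the union of the intervals $[\tau_\delta,\tau)$ over the jump times $\tau\le T$ of $\alpha$. The number $N$ of these jumps has moments of all orders. We write $Z^*(t)=\sup_{s\le t}|Z(s)|$.

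Part (i) of the next lemma is classical; compare [7, Lemmas 1.4 and 1.6].

**Lemma 3.1.** *(i) If $Z$ is continuous and $\mathcal G$-adapted and $f\in L^2_{\mathcal G}$, then*
$$
\|\phi Z^*\|^2\le c\,\mathbb E\,Z^*(T)^2,\qquad \mathbb E\Big(\int_0^T\phi|f|\,dt\Big)^2\le c\|f\|^2 .
$$
*(ii) If $f\in L^2_{\mathcal F}$ is fixed, then $\|\chi f\|^2\le\bar q\delta\|f\|^2$, and*
$$
\mathbb E\Big(\int_0^T\chi\phi|f|\,dt\Big)^2=o(\delta)\qquad(\delta\downarrow0).
$$

*Proof.* (i) By Fubini's theorem and optional projection,
$$
\|\phi Z^*\|^2=\mathbb E\int_{[0,T]}\mathbb E\Big[\int_t^T\phi^2ds\,\Big|\,\mathcal G_t\Big]\,d(Z^*)^2(t),
$$
where $Z^*(0-)=0$. Now use (3.1). Next, for a bounded $\mathcal G_T$-measurable $\xi\ge0$, put $\xi_t=\mathbb E[\xi|\mathcal G_t]$. The first inequality and Doob's inequality give
$$
\mathbb E\Big[\xi\int_0^T\phi|f|dt\Big]=\mathbb E\int_0^T\xi_t\phi|f|dt\le c\,(\mathbb E\xi^2)^{1/2}\|f\|.
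$$
The second inequality follows by duality.

(ii) The first bound holds because $\mathbb E[\chi(t)|\mathcal F_t]\le\bar q\delta$. By (i), the second quantity is then at most $c\delta\|f\|^2$. If $\phi|f|\le M$, it is also at most $M^2\delta^2\mathbb EN^2$. Split $f$ according to whether $\phi|f|\le M$, let $\delta\downarrow0$, and then let $M\to\infty$. □

For a perturbation $w$ of the control, let $Z=Z^w$ solve
$$
dZ=(AZ+B'w)\,dt+(CZ+Dw)'dW,\qquad Z(0)=0. \tag{3.2}
$$
For $w\in\mathcal U_T$, standard estimates and Lemma 3.1 give
$$
\mathbb E\,Z^*(T)^2+\|\phi Z^*\|^2\le c\|w\|^2. \tag{3.3}
$$
Conversely, if $\iota\le T$ is a stopping time and $w1_{[0,\iota]}\in\mathcal U_T$, then
$$
\mathbb E\int_0^\iota|w|^2dt\le c\,\mathbb E\Big[Z(\iota)^2+\int_0^\iota w'Rw\,dt\Big]. \tag{3.4}
$$
This is clear in the standard case. In the singular case, the drift of $e^{ct}Z^2$ is at least $c_0|w|^2/2$ when $c$ is large.

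If $X$ is the state of $u$, then
$$
J(u+w)=J(u)+2\mathcal L(u;w)+J_0(w),\qquad c^{-1}\|w\|^2\le J_0(w)\le c\|w\|^2, \tag{3.5}
$$
where $J_0$ is a quadratic form and
$$
\mathcal L(u;w)=\mathbb E\Big[\int_0^T\big(Q(X-\bar x)Z+w'R(u-\bar u)\big)dt+G_{\alpha_T}\big(X(T)-g_{\alpha_T}\big)Z(T)\Big].
$$
In particular, (2.2) has a unique minimizer $u^\delta$. The next lemma computes $\mathcal L$ for controls that anticipate the chain.

**Lemma 3.2.** *Let $u,w\in\mathcal U_\delta$, let $X$ be the state of $u$, and put $Z=Z^w$ and $\Xi=\phi(1+|X|)+|u|$. Then*
$$
\mathcal L(u;w)=\mathbb E\int_0^T\Big[w'S_{\alpha\beta}\big(u-U_{\alpha\beta}(X)\big)+Z\,\Gamma_{\alpha\alpha}'S_{\alpha\alpha}\big(u-U_{\alpha\alpha}(X)\big)\Big]dt+\mathrm{Err},
$$
*where*
$$
|\mathrm{Err}|\le c\,\mathbb E\int_0^T\big(\delta|w|+(\chi+\delta)\phi|Z|\big)\,\Xi\,dt. \tag{3.6}
$$

*Proof.* Let $\dot P_j,\dot K_j$ be the drifts of $P_j,K_j$. They are bounded by $c\phi^2$. Put $Y_j=P_jX-K_j$. Then $dY_j=y_jdt+z_j'dW$, where
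$$
\begin{aligned}
y_j&=\dot P_jX-\dot K_j+P_j(AX+B'u+b)+\Lambda_j'(CX+Du+\rho),\\
z_j&=P_j(CX+Du+\rho)+\Lambda_jX-L_j.
\end{aligned}
$$
Set $F_j=y_j+AY_j+C'z_j+Q(X-\bar x)$, so that $|F_j|\le c\phi\,\Xi$. On $\{\alpha_t=i\}$ we have
$$
R(u-\bar u)+BY_j+D'z_j=S_{ij}\big(u-U_{ij}(X)\big), \tag{3.7}
$$
$$
F_i+\sum_jq_{ij}Y_j=\Gamma_{ii}'S_{ii}\big(u-U_{ii}(X)\big). \tag{3.8}
$$
The first identity is the definition of $U_{ij}$. In the second, the coefficients of $u$ agree by the definition of $\Gamma_{ii}$, those of $X$ agree by (2.3), and the remaining terms agree by (2.4).

Now introduce the weights
$$
\omega_j(t)=1_{\{\beta_t=j\}}-\int_t^{t^\delta}q_{\alpha_sj}\,ds.
$$
They are bounded, $\mathcal F^\delta$-adapted and of finite variation. They sum to one, and $\omega_j(T)=1_{\{\alpha_T=j\}}$. Moreover,
$$
\omega_j(t)-\int_0^tq_{\alpha_sj}\,ds=1_{\{\alpha_{t^\delta}=j\}}-\int_0^{t^\delta}q_{\alpha_sj}\,ds
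$$
is an $\mathcal F^\delta$-martingale.

Apply the product rule to $\sum_j\omega_jY_jZ$ in $\mathcal F^\delta$. This process has an integrable supremum, and its drift is integrable by Lemma 3.1. So its local martingale part is a martingale. Adding the running terms of $\mathcal L$ and using (3.7), we obtain
$$
\mathcal L(u;w)=\mathbb E\int_0^T\sum_j\Big[\omega_j\,w'S_{\alpha j}\big(u-U_{\alpha j}(X)\big)+\omega_jZF_j+q_{\alpha j}ZY_j\Big]dt.
$$
In the first term, replace $\omega_j$ by $1_{\{\beta=j\}}$, which differs from it by at most $\bar q\delta$. In the second, replace it by $1_{\{\alpha=j\}}$, which differs from it by at most $\chi+\bar q\delta$. Since $|u-U_{\alpha j}(X)|\le c\,\Xi$, the result follows from (3.8). □

The last lemma concerns a perturbation that is prescribed while a switch is pending, and follows the usual feedback at other times.

**Lemma 3.3.** *Fix $f_1,\dots,f_\ell\in\mathcal U_0$. For $\delta>0$, let $Z$ solve (3.2) with*
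$$
w=\chi f_\beta-(1-\chi)\Gamma_{\alpha\alpha}Z .
$$
*Then $w\in\mathcal U_\delta$, $\|w\|^2\le c\delta\sum_j\|f_j\|^2$, and $\|\chi\phi Z\|^2=o(\delta)$.*

*Proof.* The equation is linear with pathwise square integrable coefficients, so it has a unique continuous solution.

Let $c_1$ be an upper bound for all $P_i$, and put $\Psi=\chi c_1+(1-\chi)P_\alpha$. On $\{\chi=1\}$, the drift of $\Psi Z^2$ is at most $c(Z^2+|f_\beta|^2)$. On each interval of $\{\chi=0\}$ the regime is a constant $i$, and by (2.3) the drift equals
$$
-\Big(Q_i+\sum_jq_{ij}P_j\Big)Z^2-w'Rw.
$$
Each jump of $\alpha$ is preceded by an interval on which $\Psi=c_1$. Hence $\Psi$ can jump upwards only when $\beta$ jumps, and these times have $\mathcal F^\delta$-intensity at most $\bar q$. For a localizing sequence $(\iota_k)$ it follows that
$$
\mathbb E\Big[Z(t\wedge\iota_k)^2+\int_0^{t\wedge\iota_k}w'Rw\,ds\Big]\le c\|\chi f_\beta\|^2+c\int_0^t\mathbb E\,Z(s\wedge\iota_k)^2ds .
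$$
Gronwall's lemma, (3.4) and monotone convergence give $\|w\|\le c\|\chi f_\beta\|$. With Lemma 3.1(ii), this proves the first two claims.

The map $(f_j)\mapsto Z$ is linear, and by (3.3) we now have $\|\chi\phi Z\|^2\le c\delta\sum_j\|f_j\|^2$. It is therefore enough to prove the last claim for bounded $f_j$. The constants below may depend on their bound.

A jump time $\tau$ of $\alpha$ is $\mathcal G_0$-measurable. On $[\tau_\delta,\tau)$ the equation for $Z$ has bounded coefficients, so
$$
\mathbb E\Big[\sup_{[\tau_\delta,\tau]}|Z-Z(\tau_\delta)|^4\,\Big|\,\mathcal G_{\tau_\delta}\Big]\le c\delta^2\big(1+Z(\tau_\delta)^2\big)^2 .
$$
Let $\varpi_\delta=\sup_s\int_{s_\delta}^s\phi^2dt$. It is independent of $\alpha$ and tends to zero in $L^2$ by dominated convergence. On each $[\tau_\delta,\tau)$, use $Z^2\le2Z(\tau_\delta)^2+2(Z-Z(\tau_\delta))^2$, the conditional Cauchy–Schwarz inequality and (3.1). Summing over the jumps gives
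$$
\|\chi\phi Z\|^2\le c\,\mathbb E\sum_\tau Z(\tau_\delta)^2\Big(\delta+\int_{\tau_\delta}^\tau\phi^2dt\Big)+c\delta\,\mathbb EN\,(\mathbb E\varpi_\delta^2)^{1/2}.
$$
The last term is $o(\delta)$.

The process $s\mapsto Z(s_\delta)$ is continuous and $\mathcal F$-adapted, hence $\mathcal F$-predictable. We may therefore replace the sum over $\tau$ by its compensator. Its expectation is at most
$$
\bar q\,\mathbb E\int_0^TZ(s_\delta)^2\Big(\delta+\int_{s_\delta}^s\phi^2dt\Big)ds\le c\delta\|\phi Z^*\|^2\le c\delta^2 .
$$
This completes the proof. □

## 4. Solution to the LQ problem (2.2) for short notice

Define
$$
\nu_j=U_{\alpha_tj}(X^0)-U_{\alpha_t\alpha_t}(X^0),\qquad \Pi=\mathbb E\int_0^T\sum_{j\ne\alpha_t}q_{\alpha_tj}\,\nu_j'S_{\alpha_tj}\nu_j\,dt .
$$
The process $f^0=\phi(1+|X^0|)$ belongs to $L^2_{\mathcal F}$ by Lemma 3.1, and $|\nu_j|+|u^0|\le cf^0$. Thus $\nu_j\in\mathcal U_0$ and $\Pi<\infty$.

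**Theorem 4.1.** *Under Assumptions 1 and 2,*
$$
V_\delta=V_0-\delta\,\Pi+o(\delta)\qquad(\delta\downarrow0).
$$
*Moreover, the rule*
$$
\hat u(t)=\begin{cases}U_{\alpha_t\alpha_t}(\hat X(t)),&\text{if }\alpha\text{ does not jump in }(t,t^\delta],\\ U_{\alpha_t\beta_t}(X^0(t)),&\text{otherwise,}\end{cases}
$$
*where $\hat X$ is the state of $\hat u$, defines a control in $\mathcal U_\delta$. It satisfies $J(\hat u)=V_\delta+o(\delta)$ and $\|\hat u-u^\delta\|^2=o(\delta)$.*

*Proof.* Write $\hat w=\hat u-u^0$ and $\hat Z=\hat X-X^0$. The rule says that $\hat w=\chi\nu_\beta-(1-\chi)\Gamma_{\alpha\alpha}\hat Z$. By Lemma 3.3, $\hat u\in\mathcal U_\delta$ and
$$
\|\hat w\|=O(\sqrt\delta),\qquad\|\chi\phi\hat Z\|=o(\sqrt\delta). \tag{4.1}
$$

We apply Lemma 3.2 with $u=u^0$ and with $u=\hat u$. In both cases $\Xi\le c(f^0+\phi|\hat Z|)$. By (3.3), the right side of (3.6) is at most
$$
c\|w\|\Big\{\delta\|\Xi\|+\Big[\mathbb E\Big(\int_0^T\chi\phi f^0dt\Big)^2\Big]^{1/2}+\|\chi\phi\hat Z\|\Big\}.
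$$
By Lemma 3.1(ii) and (4.1), this is $o(\sqrt\delta)\|w\|$, uniformly in $w\in\mathcal U_\delta$.

For $u=u^0$, the second main term in Lemma 3.2 vanishes. Hence
$$
\mathcal L(u^0;w)=-\mathbb E\int_0^Tw'S_{\alpha\beta}\nu_\beta\,dt+o(\sqrt\delta)\|w\|. \tag{4.2}
$$
For $u=\hat u$, both main terms vanish on $\{\chi=0\}$, where $\beta=\alpha$. On $\{\chi=1\}$ the first is bounded by $c|w|\phi|\hat Z|$. The second is bounded by $c\phi|Z|\,\Xi$, which already occurs in (3.6). Hence
$$
|\mathcal L(\hat u;w)|\le o(\sqrt\delta)\|w\|. \tag{4.3}
$$

Take $u=\hat u$ and $w=u^\delta-\hat u$ in (3.5). By (4.3),
$$
0\ge V_\delta-J(\hat u)\ge c^{-1}\|w\|^2-o(\sqrt\delta)\|w\|.
$$
This gives $\|u^\delta-\hat u\|=o(\sqrt\delta)$ and $J(\hat u)-V_\delta=o(\delta)$.

Since $J$ is quadratic, $J(\hat u)-J(u^0)=\mathcal L(u^0;\hat w)+\mathcal L(\hat u;\hat w)$. We have $\hat w=\nu_\beta$ on $\{\chi=1\}$, and $\nu_\beta=0$ on $\{\chi=0\}$. So (4.1)–(4.3) yield
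$$
V_0-V_\delta=\mathbb E\int_0^T\sum_{j\ne\alpha_t}\mathbb P(\beta_t=j\,|\,\mathcal F_t)\,\nu_j'S_{\alpha_tj}\nu_j\,dt+o(\delta).
$$
For $t<T$ and $j\neq\alpha_t$, the ratio $\mathbb P(\beta_t=j|\mathcal F_t)/\delta$ is at most $\bar q$ and tends to $q_{\alpha_tj}$. Dominated convergence completes the proof. □

**Remark 4.2.** No rate for the remainder holds under these assumptions. Take $m=n=1$, $dX=u\,dW$, $x=0$, $Q=R=0$ and $G=1$. Let $\ell=2$, $i_0=1$, $q_{12}=1$, $q_{21}=0$ and $g_1=0$, and let $g_2=\int_0^T\varphi\,dW$ be bounded. The optimal control is $\varphi(t)\,\mathbb P(\alpha_T=2|\beta_t)$, so
$$
V_0-V_\delta=e^{-2T}\int_0^T(e^{t^\delta}-e^t)\,\mathbb E\varphi^2dt,\qquad \Pi=e^{-2T}\int_0^Te^t\,\mathbb E\varphi^2dt .
$$
Hence
$$
\Pi-\frac{V_0-V_\delta}{\delta}\ge c^{-1}\int_{T-\delta/2}^T\mathbb E\varphi^2dt-c\delta.
$$
Now take $g_2=\sum_k2^{-k}\operatorname{sign}(W(t_{k+1})-W(t_k))$ with $t_k\uparrow T$. At $\delta=2(T-t_k)$ the last integral is at least $4^{-k}$, however fast $t_k$ converges.

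## 5. Application to a mean-variance asset-liability management problem

As in [9], the surplus of an investor with portfolio $\pi\in\mathcal U_\delta$ satisfies
$$
dX=(rX+\pi'\mu+b)\,dt+(\sigma'\pi+\rho)'dW,\qquad X(0)=x.
$$
The coefficients $r_i,\mu_i,\sigma_i,b_i,\rho_i$ are bounded and $\mathcal F^W$-progressive, and $\sigma_i\sigma_i'\ge c_0I_m$. For $d\in\mathbb R$ put
$$
V_\delta=V_\delta(d)=\inf_{\pi\in\mathcal U_\delta}\mathbb E\,(X(T)-d)^2.
$$
This is a singular case of (2.2), so Theorem 4.1 applies. Define
$$
\theta=\sigma'(\sigma\sigma')^{-1}\mu,\qquad\rho^\perp=\rho-\sigma'(\sigma\sigma')^{-1}\sigma\rho,\qquad\hat b=b-\theta'\rho .
$$
Thus $|\theta|$ is the Sharpe ratio, $\rho^\perp$ is the unhedgeable volatility, and $\hat b$ is the risk-adjusted drift coming from the liability. The process $v=\sigma'\pi+\rho-\rho^\perp$ lies in the range of $\sigma'$, and
$$
dX=(rX+\theta'v+\hat b)\,dt+(v+\rho^\perp)'dW. \tag{5.1}
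$$
To treat notice of any length, we assume the following in the rest of this section.

**Assumption 3.** The functions $r_i$ and $\hat b_i$ are deterministic for each $i$.

Fix bounded measurable deterministic functions with $0\le\underline\kappa_i(t)\le|\theta_i(t)|^2\le\overline\kappa_i(t)$, and put
$$
\Delta=\int_0^T\max_i(\overline\kappa_i-\underline\kappa_i)\,dt,\qquad\Theta^2=\sup_{t,i}\overline\kappa_i(t).
$$
Let $p_i>0$ and $h_i$ solve the linear ordinary differential equations
$$
\begin{aligned}
\dot p_i&=-(2r_i-\underline\kappa_i)p_i-\sum_jq_{ij}p_j,& p_i(T)&=1,\\
\dot h_i&=r_ih_i+\hat b_i+\frac1{p_i}\sum_jq_{ij}p_j(h_i-h_j),& h_i(T)&=d.
\end{aligned}
$$
When $\Delta=0$, we have $P=p$, $K=ph$ and $\Lambda=L=0$. In general, set $\lambda(t)=\exp(-\int_{t_\delta}^t\overline\kappa\,ds)$ and
$$
\bar V_\delta=p_{i_0}(0)\big(x-h_{i_0}(0)\big)^2+\mathbb E\int_0^T\Big[p|\rho^\perp|^2+\lambda\sum_jq_{\alpha_tj}\,p_j(h_{\alpha_t}-h_j)^2\Big]dt. \tag{5.2}
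$$
Clearly $e^{-\Theta^2\delta}\bar V_0\le\bar V_\delta\le\bar V_0$.

We use the Hilbert space duality of quadratic hedging (see Schweizer [16]), in coordinates adapted to $p$ and $h$. Let $N_j$ count the jumps of $\alpha$ into $j$. Its intensity is $q_j=q_{\alpha_tj}1_{\{\alpha_t\ne j\}}$. Put
$$
d\hat N_j=dN_j-\frac{q_jp_j}{p}\,dt,\qquad \epsilon_j=h_{\alpha_{t-}}-h_j,\qquad dH=\sum_j\epsilon_j\,d\hat N_j.
$$
Then
$$
d\,h_{\alpha_t}(t)=(rh+\hat b)\,dt-dH. \tag{5.3}
$$

Let $\mathbb H$ be the Hilbert space of triples $\mathbf y=(y,\zeta,\eta)$, where $y\in\mathbb R$, the processes $\zeta$ and $\eta=(\eta_j)$ are $\mathcal F$-predictable, $\sigma\zeta=0$ a.e., and
$$
|\mathbf y|_{\mathbb H}^2=p_{i_0}(0)y^2+\mathbb E\int_0^T\Big[p|\zeta|^2+\sum_jq_jp_j\eta_j^2\Big]dt<\infty .
$$
The triple $\mathbf e=(x-h_{i_0}(0),\rho^\perp,\epsilon)$ satisfies $|\mathbf e|^2_{\mathbb H}=\bar V_0$. For $\mathbf y\in\mathbb H$, let $\xi^{\mathbf y}$ solve
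$$
d\xi=(r-\underline\kappa)\xi\,dt+(\zeta-\theta\xi)'dW+\sum_j\eta_j\,d\hat N_j,\qquad\xi(0)=y. \tag{5.4}
$$
Standard estimates give $\mathbb E\sup_t\xi^2\le c|\mathbf y|^2_{\mathbb H}$. Hence $\langle\mathcal A\mathbf y,\tilde{\mathbf y}\rangle=\mathbb E[\xi^{\mathbf y}(T)\xi^{\tilde{\mathbf y}}(T)]$ defines a bounded self-adjoint operator $\mathcal A$ on $\mathbb H$.

**Lemma 5.1.** *We have $I\le\mathcal A\le e^\Delta I$ and $V_0=\langle\mathbf e,\mathcal A^{-1}\mathbf e\rangle$. For all $\pi\in\mathcal U_0$ and $\mathbf y\in\mathbb H$,*
$$
\mathbb E\big[(X(T)-d)\,\xi^{\mathbf y}(T)\big]=\langle\mathbf e,\mathbf y\rangle. \tag{5.5}
$$

*Proof.* Suppose $d\xi=(r\xi+f)dt+s'dW+\sum_j\eta_jd\hat N_j$, and let $\tilde\xi$ have the same form. By Itô's formula and the equation for $p$, the $\mathcal F$-drift of $p\,\xi\tilde\xi$, including the compensator of the jumps, is
$$
p\big(\underline\kappa\,\xi\tilde\xi+f\tilde\xi+\tilde f\xi+s'\tilde s\big)+\sum_jq_jp_j\eta_j\tilde\eta_j .
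$$
For $\xi=\tilde\xi=\xi^{\mathbf y}$ this equals
$$
(|\theta|^2-\underline\kappa)\,p\xi^2+p|\zeta|^2+\sum_jq_jp_j\eta_j^2.
$$
Taking expectations gives the lower bound on $\mathcal A$, and Gronwall's lemma gives the upper bound. For $\xi=\xi^{\mathbf y}$ and $\tilde\xi=X-h$, equations (5.1) and (5.3) show that the drift is $p\,\zeta'\rho^\perp+\sum_jq_jp_j\eta_j\epsilon_j$. This proves (5.5).

Now take $Y_j,z_j$ from the proof of Lemma 3.2, for the optimal pair without notice. By (3.7) and (3.8), while $\alpha=i$,
$$
\mu Y_i+\sigma z_i=0,\qquad dY_i=-\Big(rY_i+\sum_jq_{ij}Y_j\Big)dt+z_i'dW.
$$
Therefore $\xi=Y_\alpha/p_\alpha$ solves (5.4) with
$$
\zeta=\frac{z_\alpha+\theta Y_\alpha}{p_\alpha},\qquad\eta_j=\frac{Y_j}{p_j}-\xi(t-).
$$
By Lemma 3.1 these data form an element $\mathbf y^0\in\mathbb H$, and $\xi^{\mathbf y^0}(T)=X^0(T)-d$. So (5.5) gives $\mathcal A\mathbf y^0=\mathbf e$. Finally, $V_0=\langle\mathcal A\mathbf y^0,\mathbf y^0\rangle=\langle\mathbf e,\mathcal A^{-1}\mathbf e\rangle$. □

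Identity (5.5) need not hold for an informed investor. We next find an element of $\mathbb H$ for which it does. Write
$$
\mathcal E(t,s)=\exp\Big(-\int_t^s\theta'dW-\frac12\int_t^s|\theta|^2\Big),
$$
and let $\mathbf y^\delta$ be obtained from $\mathbf e$ by replacing $\epsilon_j(t)$ with $\lambda(t)\mathcal E(t_\delta,t)\epsilon_j(t)$.

**Lemma 5.2.** *For $\mathbf y=\mathbf y^\delta$, identity (5.5) holds for every $\pi\in\mathcal U_\delta$. Moreover $\langle\mathbf e,\mathbf y^\delta\rangle=\bar V_\delta$ and $|\mathbf y^\delta|_{\mathbb H}^2\le\bar V_\delta$, with equality if $\Delta=0$.*

*Proof.* We have $\mathbb E[\mathcal E(t_\delta,t)|\mathcal G_0]=1$ and $\mathbb E[\mathcal E(t_\delta,t)^2|\mathcal G_0]\le1/\lambda(t)$, with equality if $\Delta=0$. This proves the second sentence.

Let $\xi_1$ solve (5.4) for the triple $(x-h_{i_0}(0),\rho^\perp,0)$. By variation of constants,
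$$
\xi^{\mathbf y^\delta}(T)=\xi_1(T)+\int_0^Te^{\int_s^T(r-\underline\kappa)}\,\mathcal E(s_\delta,T)\,\lambda(s)\,dH(s), \tag{5.6}
$$
where the integral is pathwise. Let $Z$ be the difference between the surplus of $\pi$ and that of the zero portfolio. By (5.5) for the zero portfolio, it suffices to show that $\mathbb E[Z(T)\xi^{\mathbf y^\delta}(T)]=0$.

By Itô's formula, the processes
$$
e^{-\int_0^t(2r-\underline\kappa)}Z(t)\xi_1(t)\qquad\text{and}\qquad e^{-\int_0^tr}Z(t)\mathcal E(0,t)
$$
are $\mathcal G$-martingales starting at zero. By Assumption 3, the paths of $r,\underline\kappa,\lambda$ and $H$ are $\mathcal G_0$-measurable. Conditioning on $\mathcal G_0$ in (5.6), we get
$$
\mathbb E\big[Z(T)\xi^{\mathbf y^\delta}(T)\big]=\mathbb E\int_0^Te^{\int_s^T(2r-\underline\kappa)}\Phi(s)\,dH(s),\qquad\Phi(s)=\lambda(s)\,e^{\int_{s_\delta}^sr}Z(s_\delta).
$$
Because $\pi\in\mathcal U_\delta$, the continuous process $\Phi$ is $\mathcal F$-adapted. By the Feynman–Kac formula, the $\mathcal F$-optional projection of $e^{\int_s^T(2r-\underline\kappa)}$ is $p_{\alpha_s}(s)$. The last expectation therefore equals
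$$
\mathbb E\int_0^T\Phi\sum_j\epsilon_jp_j\,(dN_j-q_j\,ds)=0. \qquad\square
$$

These two lemmas solve the problem completely when the Sharpe ratio is deterministic in each regime.

**Theorem 5.3.** *Suppose that Assumption 3 holds and $\Delta=0$. Then $V_\delta=\bar V_\delta$ for every $\delta\in[0,T]$. The optimal portfolio is*
$$
\pi=-(\sigma\sigma')^{-1}\big[\mu\,(X-h^\delta)+\sigma\rho\big], \tag{5.7}
$$
*where*
$$
h^\delta(t)=e^{-\int_t^{t^\delta}r}\,h_{\beta_t}(t^\delta)-\int_t^{t^\delta}e^{-\int_t^sr}\,\hat b(s)\,ds .
$$

*Proof.* Here $\mathcal A=I$, so $\mathbb E\,\xi^{\mathbf y^\delta}(T)^2=\bar V_\delta$. Lemma 5.2 and the Cauchy–Schwarz inequality give $V_\delta\ge\bar V_\delta$.

The process $h^\delta$ is bounded and $\mathcal F^\delta$-adapted, so (5.7) is admissible. It corresponds to $v=-\theta(X-h^\delta)$. By (5.3),
$$
e^{-\int_0^tr}h^\delta(t)=h_{i_0}(0)+\int_0^te^{-\int_0^sr}\,\hat b\,ds-\int_{(0,t^\delta]}e^{-\int_0^sr}\,dH(s).
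$$
Thus $X-h^\delta$ solves the equation of $\xi_1$, with an additional input $e^{-\int_{s_\delta}^sr}dH(s)$ at time $s_\delta$. This input reaches time $T$ multiplied by $e^{\int_{s_\delta}^T(r-\underline\kappa)}\mathcal E(s_\delta,T)$. Since $\underline\kappa=\overline\kappa$ a.e., comparison with (5.6) gives $X(T)-d=\xi^{\mathbf y^\delta}(T)$. So the cost of (5.7) is $\bar V_\delta$. □

**Corollary 5.4.** *In the setting of Theorem 5.3, suppose that every mean $\mathbb EX(T)$ is attainable without notice. Then (5.2) has the form $\gamma_\delta(d-z_\delta)^2+v_\delta$ with $0<\gamma_\delta<1$. The mean-variance frontier with notice $\delta$ is*
$$
\operatorname{Var}X(T)=\frac{\gamma_\delta}{1-\gamma_\delta}\,(z-z_\delta)^2+v_\delta,\qquad z=\mathbb EX(T).
$$
*It is attained by (5.7) with $d=(z-\gamma_\delta z_\delta)/(1-\gamma_\delta)$.*

*Proof.* The function $h$ is affine in $d$ with positive slope, so (5.2) is quadratic in $d$ with $\gamma_\delta>0$. Also $\gamma_\delta=\inf\mathbb E(Z(T)-1)^2$, where $Z$ ranges over the trading gains used in Lemma 5.2. Some gain has nonzero mean, so $\gamma_\delta<1$.

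Every portfolio with mean $z$ has variance at least $V_\delta(d)-(d-z)^2$, for every $d$. The optimal surplus for the target $d$ has mean $d-\frac12\partial_dV_\delta(d)$. For the stated $d$ this mean is $z$, so the bound is attained. □

**Remark 5.5.** For $\delta=0$ this is the frontier of [9]. Notice changes only the terms that come from (1.1). In this setting Theorem 4.1 gives
$$
\Pi=\mathbb E\int_0^T|\theta|^2\sum_jq_{\alpha_tj}\,p_j(h_{\alpha_t}-h_j)^2dt,
$$
in agreement with (5.2).

We now allow the Sharpe ratio to be random. Define $a_\delta\ge0$ by $\cosh^2a_\delta=\bar V_0/\bar V_\delta$, with $a_\delta=0$ if $\bar V_0=0$.

**Theorem 5.6.** *Under Assumption 3, for every generator and every $\delta\in[0,T]$,*
$$
V_\delta\le V_0\le\cosh^2\!\Big(a_\delta+\frac\Delta2\Big)V_\delta. \tag{5.8}
$$
*In particular:*

*(i) $V_0\le\cosh^2\big(\operatorname{arcosh}(e^{\Theta^2\delta/2})+\Delta/2\big)V_\delta$. The same inequality holds for the minimal variances $\inf_{\pi\in\mathcal U_\delta}\operatorname{Var}X(T)$.*

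*(ii) If $r_i$ and $\hat b_i$ do not depend on $i$, then $V_0\le\cosh^2(\Delta/2)\,V_T$.*

*Proof.* If $\mathbf e=0$, then $V_0=0$ by Lemma 5.1. Otherwise let $\mathbf a,\mathbf b$ be the unit vectors along $\mathbf e$ and $\mathbf y^\delta$, and let $\psi$ be the angle between them. By Lemma 5.2, $\cos\psi\ge1/\cosh a_\delta$, and
$$
V_\delta\ge\frac{\langle\mathbf e,\mathbf y^\delta\rangle^2}{\langle\mathbf y^\delta,\mathcal A\mathbf y^\delta\rangle}.
$$
With $\mathcal B=e^{-\Delta/2}\mathcal A$, Lemma 5.1 then gives
$$
\frac{V_0}{V_\delta}\le\frac{\langle\mathbf a,\mathcal B^{-1}\mathbf a\rangle\langle\mathbf b,\mathcal B\mathbf b\rangle}{\cos^2\psi}.
$$

What remains is the two-vector Kantorovich inequality of Bauer and Householder [3], which we prove for completeness. Put $\mathcal B_\pm=(\mathcal B\pm\mathcal B^{-1})/2$. The spectrum of $\mathcal B$ lies in $[e^{-\Delta/2},e^{\Delta/2}]$, so $\mathcal B_+$ and $\mathcal B_-$ have norms at most $\cosh(\Delta/2)$ and $\sinh(\Delta/2)$. Since $|\mathbf b-\mathbf a|_{\mathbb H}|\mathbf b+\mathbf a|_{\mathbb H}=2\sin\psi$,
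$$
\begin{aligned}
2\sqrt{\langle\mathbf a,\mathcal B^{-1}\mathbf a\rangle\langle\mathbf b,\mathcal B\mathbf b\rangle}
&\le\langle\mathbf a,\mathcal B_+\mathbf a\rangle+\langle\mathbf b,\mathcal B_+\mathbf b\rangle+\langle\mathbf b-\mathbf a,\mathcal B_-(\mathbf b+\mathbf a)\rangle\\
&\le2\cosh(\Delta/2)+2\sin\psi\,\sinh(\Delta/2).
\end{aligned}
$$
Now use $1/\cos\psi\le\cosh a_\delta$ and $\tan\psi\le\sinh a_\delta$ to obtain (5.8).

For (i), note that $\cosh^2a_\delta\le e^{\Theta^2\delta}$ and that the minimal variance equals $\inf_dV_\delta(d)$. In case (ii), $h_i$ does not depend on $i$, so $a_T=0$. □

The next result shows that (5.8) cannot be improved.

**Theorem 5.7.** *Let $\delta\in(0,T]$, $a\ge0$ and $\Delta\ge0$. There is a sequence of markets with $\ell=3$, $m=1$ and $n=2$, satisfying Assumption 3 and having this value of $\Delta$, along which*
$$
a_\delta\to a,\qquad V_0/V_\delta\to\cosh^2(a+\Delta/2).
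$$

*Proof.* Let $k$ be large and $t_k=k^{-2}$. The chain starts in regime 3, with $q_{31}=q_{32}=k$, and regimes 1 and 2 are absorbing. Its only jump time $\tau$ satisfies $\mathbb P(t_k<\tau<\delta\wedge\frac T4)\to1$. Put $s_1=1$, $s_2=-1$ and $s_3=0$.

Choose a $\{-1,1\}$-valued function $\varsigma$ of $W_2(T/2)-W_2(T/4)$ with mean $\tanh a$, and write
$$
\varsigma=\tanh a+\int_{T/4}^{T/2}\varphi\,dW_2.
$$
Take $x=d=0$, $r=0$, $\sigma=(1,0)$, and $\mu\ge0$ given by
$$
\mu^2=k^3\,1_{[0,t_k]}+\frac{2\Delta}T\,1_{\{\varsigma=-1\}}1_{(T/2,T]} .
$$
On $[T/4,T/2]$ let $b_i=\frac4Ts_i\tanh a$ and $\rho_i=(0,\,s_i\varphi1_{\{|\varphi|\le k\}})'$. Let both vanish elsewhere. Then $\hat b=b$, so Assumption 3 holds. Up to time $T/2$ take $\underline\kappa=\overline\kappa=\mu^2$. Afterwards take $\underline\kappa=0$ and $\overline\kappa=2\Delta/T$.

*The limit of $a_\delta$.* We have $p\le1$, with $p=1$ after $t_k$. Also $h_3=0$, $|h_i|\le1$, and $h_i=-s_i\tanh a$ before $T/4$. The term in (5.2) involving $\rho^\perp$ tends to $\operatorname{Var}\varsigma=1/\cosh^2a$. The last term in (5.2) equals
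$$
\mathbb E\big[\lambda(\tau)p(\tau)h_{\alpha_\tau}(\tau)^2;\,\tau\le T\big].
$$
Without notice it tends to $\tanh^2a$. With notice $\delta$ it tends to zero, because $\lambda(\tau)\le e^{-k}$ on $\{t_k<\tau<\delta\}$. Hence $\bar V_0\to1$, $\bar V_\delta\to1/\cosh^2a$, and $a_\delta\to a$.

*Reduction to time $T/2$.* Put $\hat G=\exp(-\Delta1_{\{\varsigma=-1\}})$. The conditional Cauchy–Schwarz inequality, applied to $X(T)$ and $\mathcal E(T/2,T)$, gives
$$
\mathbb E[X(T)^2|\mathcal G_{T/2}]\ge\hat G\,X(T/2)^2.
$$
Equality holds if $\pi=-\mu X$ after $T/2$. The liability contributes $Y=\int_0^Tb\,dt+\int_0^T\rho'dW$ to $X(T/2)$, and $\mathbb E(Y-s_{\alpha_\delta}\varsigma)^2\to0$.

*Without notice.* For $\pi\in\mathcal U_0$,
$$
X(T/2)=X(t_k)+\int_{t_k}^{T/2}\pi\,dW_1+Y.
$$
The integral has mean zero given $\mathcal F_{t_k}$, $W_2$ and $\alpha$. On $\{\tau>t_k\}$, the sign $s_{\alpha_\tau}$ is a fair coin independent of $W$, $\tau$ and $X(t_k)$, and $Y$ is odd in this sign. Therefore
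$$
\mathbb E[\hat GX(T/2)^2]\ge\mathbb E[\hat G(X(t_k)+Y)^2]\ge\mathbb E[\hat GY^2;\,\tau>t_k].
$$
It follows that $\liminf V_0\ge\mathbb E\hat G$.

*With notice.* The investor knows $\alpha_\delta$ at time zero. Given $y\in\mathbb R$, use $\pi=-\mu(X+ys_{\alpha_\delta})$ up to time $T/2$. Then $\mathbb E(X(t_k)+ys_{\alpha_\delta})^2\le y^2e^{-k}$, and $\pi=0$ on $(t_k,T/2]$. Hence
$$
\limsup V_\delta\le\min_y\mathbb E[\hat G(\varsigma-y)^2]=\frac{e^{-\Delta}}{\cosh^2a\;\mathbb E\hat G}.
$$

Finally, $\mathbb E\hat G=e^{-\Delta/2}\cosh(a+\Delta/2)/\cosh a$. Thus $\liminf V_0/V_\delta\ge\cosh^2(a+\Delta/2)$. The matching upper bound is (5.8). □

**Remark 5.8.** The case $a=0$ shows that the constant in Theorem 5.6(ii) is best possible.

For $\Delta=0$ the constant in Theorem 5.6(i) is $e^{\Theta^2\delta}$, and it is attained when $\delta<T$. To see this, take an irreducible chain, $r=0$, $\rho=0$ and $|\theta|\equiv\Theta$. Choose smooth functions $h_i$ with $h_i(T)=d$ that coincide on $[0,\delta]$ but not on $[\delta,T]$. Define $b_i$ by the equation for $h$, put $x=h_{i_0}(0)$, and apply Theorem 5.3.

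For $\Delta>0$ we do not know the best constant in terms of $\Theta^2\delta$ and $\Delta$ alone, since $\Theta\to\infty$ in the proof of Theorem 5.7.

**Remark 5.9.** Theorem 5.6(i) fails without Assumption 3, even if $\theta=0$. Use the chain above, with $m=n=1$, $\sigma=1$, $r=\mu=\rho=0$, $x=d=0$ and
$$
b_i=\tfrac2T\,s_i\operatorname{sign}W(t_k)\,1_{(T/2,T]}.
$$
The informed investor can replicate $-s_{\alpha_\delta}\operatorname{sign}W(t_k)$, so $V_\delta\to0$. For the uninformed investor, conditioning on $\mathcal G_{t_k}$ and using the same symmetry gives $\liminf V_0\ge1$.
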